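# The best exponent for implicit ℓ¹-regularization with centered designs: matching bounds for positive quadratic reparameterization

Claude

*Autonomous unpublished manuscript*

***Abstract*—For positively quadratically reparameterized linear regression, Matt and Stöger showed that the limit of gradient flow approaches the ℓ¹-minimizer at rate $\alpha^{1-\varrho}$. Here $\alpha$ is the scale of initialization and $\varrho$ is a null-space constant. We ask how small $\varrho$ can be made by choosing the design matrix $A\in\mathbb R^{N\times d}$. We consider centered designs, $A\mathbb 1=0$, for which the network predicts zero at initialization.**

Let $\delta=s\log(d/N)/N$, and assume that $d/N$ is large and $\delta$ is small. We prove that every centered design has $\varrho\gtrsim\delta$ for most supports of size $s$. The resulting error bound holds along the whole trajectory. We also construct a centered design with $\varrho\lesssim\delta$ for most supports. If $d/N$ is at most a fixed power of $1/\delta$, a variant achieves this for all supports.

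Gaussian designs have $\varrho\gtrsim\sqrt\delta$ with high probability, so they are quadratically suboptimal.

## I. Introduction

Diagonal linear networks are among the few models whose implicit bias can be quantified precisely. Given $A\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, let $u_t$ be the gradient flow of

$$\widetilde{\mathcal L}(u)=\|Au^{\odot2}-y\|_{\ell^2}^2,\qquad u_0=\sqrt\alpha\,\mathbb 1 .$$

Write $x_t(\alpha)=u_t^{\odot 2}$, so that $x_0(\alpha)=\alpha\mathbb 1$. If $Ax=y$ has a non-negative solution, then $x_t(\alpha)$ converges to the entropic Bregman projection $x^\infty(\alpha)$ of $\alpha\mathbb 1$ onto the set of such solutions [3], [4].

As $\alpha\to0$, this projection approaches a solution $x^*$ of least ℓ¹-norm. Logarithmic rates for the norm were obtained in [4], [5], and a polynomial rate for the distance, with an unspecified exponent, in [6]. Matt and Stöger [1] identified the exponent. If $x^*$ is unique, the error is of exact order $\alpha^{1-\varrho}$, where $\varrho$ depends only on $A$ and the support of $x^*$. In [2] they treat the signed model $u^{\odot D}-v^{\odot D}$ and give examples on which their bounds are asymptotically attained.

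For a given design, then, the rate cannot be improved. What remains is the size of $\varrho$ itself. For Gaussian designs and $s$-sparse signals, [1] quotes a bound of order $\sqrt{s/N}$, up to a logarithm. We determine how much better any design can do.

The question needs a normalization, since Vandermonde matrices determine non-negative $s$-sparse vectors from $2s+1$ equations without any regularization [7], [8]. We require $A\mathbb 1=0$: the network predicts zero on the training inputs at initialization. The signed model with its usual initialization always has this property. Within this class, for large $d/N$ and small $s\log(d/N)/N$, we show that the best exponent for most supports is

$$1-\Theta\Big(\frac{s\log(d/N)}{N}\Big).$$

The closest lower bounds we know concern two-sided null-space properties that hold for all supports. They come from Gelfand widths [9] and from Nelson, Nguyễn and Woodruff [10], who show that deterministic $(1+\varepsilon)$-approximate ℓ¹ recovery needs $\Omega(s/\varepsilon^2+s\log(\varepsilon d/s)/\varepsilon)$ rows. These results do not apply to the one-sided constant of [1]. Our theorems show that the analogue of the second term survives, even for typical supports, while the analogue of the first term is false. For $s=1$, the order $\log(d/N)/N$ also occurs when a centered convex body is approximated by a random polytope [11].

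Our lower bound uses a translation argument for the conjugate prior of an exponential family, in the sense of Diaconis and Ylvisaker [12]. Our construction combines small incoherent systems with the matching principle of cuckoo hashing [13], [14]. The idea of making hashing errors one-sided is familiar from the Count-Min sketch [15].

## II. Main Results

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize. We call $A$ *centered* if $A\mathbb 1=0$. For $\emptyset\ne\mathcal S\subsetneq[d]$, let

$$\varrho(A,\mathcal S):=\sup\Big\{-\sum_{i\in\mathcal S}n_i:\ An=0,\ n_{\mathcal S^c}\ge0,\ \|n_{\mathcal S^c}\|_{\ell^1}=1\Big\}.\tag{II.1}$$

For centered $A$ the constraint set contains a multiple of $\mathbb 1$, so the value lies in $(-\infty,\infty]$. Under the assumptions of [1], it is the constant $\varrho$ defined there. The constants $\tilde\varrho$ and $\varrho^-$ of [1] are the suprema of $\|n_{\mathcal S}\|_{\ell^1}$ and $\sum_{i\in\mathcal S:n_i<0}|n_i|$ over the same set.

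For $x^*\ge0$ with support $\mathcal S$ of size $s$, put

$$\lambda:=\min_{i\in\mathcal S}x_i^*,\qquad \kappa_*:=\frac{\|x^*\|_{\ell^\infty}}{\lambda},\qquad \delta:=\frac{s\log(d/N)}{N}.$$

**Definition II.1.** A centered design $A$ *recovers $\mathcal S$ with defect $\tau$* if $\varrho(A,\mathcal S)\le\tau$ and the following holds for every $x^*\ge0$ with support $\mathcal S$. For $y=Ax^*$, the vector $x^*$ is the unique non-negative solution of least ℓ¹-norm, and

$$\|x^\infty(\alpha)-x^*\|_{\ell^1}\le 3d\,\alpha\Big(\frac{\|x^*\|_{\ell^\infty}}{\alpha}\Big)^{\tau}\qquad\text{for }0<\alpha<\lambda .\tag{II.2}$$

**Theorem II.2.** *Let $d\ge3N$.*

*(a) **Upper bound.** There is a centered $A\in\mathbb R^{N\times d}$ with the following property. For every $s$ with $C\delta<1$, it recovers all but a fraction $(C\delta)^3$ of the supports of size $s$ with defect $C\delta$.*

*(b) **Lower bound.** Let $0<\varepsilon<1$, $\varepsilon d\ge4\cdot10^4N$ and $\delta\le1$, and put*

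$$\tau:=\frac{\varepsilon\,s\log(\varepsilon d/N)}{256\,N}.$$

*For every centered $A\in\mathbb R^{N\times d}$, all but a fraction $\varepsilon$ of the supports $\mathcal S$ of size $s$ satisfy both $\varrho(A,\mathcal S)>\tau$ and*

$$\inf_{t\ge0}\|x_t(\alpha)-x^*\|_{\ell^\infty}\ge\alpha\Big(\frac{\lambda}{2\alpha}\Big)^{\tau}\tag{II.3}$$

*for every $x^*\ge0$ with support $\mathcal S$, every $0<\alpha\le\lambda/(6\kappa_*)$, and every $y\in\mathbb R^N$.*

In particular, neither early stopping nor a change of the labels circumvents the lower bound. The exceptional supports in (a) can be removed if $d/N$ is not too large.

**Theorem II.3.** *Let $d\ge3N$, and let $s,k\ge1$ be integers with $d/N\le\delta^{-k}$ and $Ck^6\delta<1$. Then some centered $A\in\mathbb R^{N\times d}$ recovers every support of size $s$ with defect $Ck^2\delta$.*

For comparison, we record what the two usual choices achieve. Both parts follow by standard arguments, and the second adapts [10, Theorem 10].

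**Proposition II.4.** *Let $1\le s\le N$.*

*(a) Let $d\ge CN$, and let $A$ be a standard Gaussian matrix, either as it is or with its row means subtracted. For each fixed $\mathcal S$ of size $s$, we have $\varrho(A,\mathcal S)\ge c\sqrt\delta$ with probability at least $1-3e^{-N/2}$.*

*(b) Let $0<\varepsilon<1$, $\varepsilon d\ge4N$, and $A=[A_0,-A_0]$ with $A_0$ arbitrary. Then $\varrho(A,\mathcal S)\ge\sqrt{\varepsilon s/(2N)}$ for all but a fraction $\varepsilon$ of the supports of size $s$.*

*Remark.* The designs in (b) describe the signed model $u^{\odot2}-v^{\odot2}$. Take, for example, $s\approx\sqrt N$ and $d=N^2$. The optimal value of $\varrho$ is then of order $N^{-1/2}\log N$. Gaussian designs, and the signed model with any design, have $\varrho\gtrsim N^{-1/4}$ for most supports.

*Remark.* Fix $\eta>0$ and $K>1$, and suppose that $s\le N^{1-\eta}$ and $CN\le d\le N^K$. For large $N$, Theorem II.3 applies with $k=\lceil2K/\eta\rceil$. Together with Theorem II.2(b), this gives

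$$\inf_{A\mathbb 1=0}\ \max_{|\mathcal S|=s}\ \varrho(A,\mathcal S)\ \asymp_{\eta,K}\ \frac{s\log(d/N)}{N}.$$

We do not know whether some dependence on $k$ is necessary in Theorem II.3.

*Remark.* The lower bound is false without centering. Choose distinct reals $\xi_1,\dots,\xi_{d-1}$. Let the $j$-th column of $A$ be $(1,\xi_j,\dots,\xi_j^{2s})$ for $j<d$, and let the last column be zero. Lemma III.1 below, applied to the polynomial $1-L\prod_{i\in\mathcal S}(\xi-\xi_i)^2$ with $L$ large, gives $\varrho(A,\mathcal S)=0$ for every $\mathcal S\subset[d-1]$ of size $s$.

## III. Proofs

### A. Technical preliminaries

Let $V\subset\mathbb R^d$ be the row space of $A$. Thus $A$ is centered if and only if $V\perp\mathbb 1$. The first lemma is linear programming duality for (II.1).

**Lemma III.1.** *If the constraint set in* (II.1) *is non-empty, then, with $\min\emptyset=\infty$,*

$$\varrho(A,\mathcal S)=\min\Big\{\max_{j\notin\mathcal S}f_j:\ f\in V,\ f_{\mathcal S}=\mathbb 1\Big\}.$$

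We use the following result from [1, Theorem II.2(a)]. Suppose that $y\ne0$, that $Ax=y$ has more than one non-negative solution, and that $x^*$ is the unique one of least ℓ¹-norm. Then

$$\|x^\infty(\alpha)-x^*\|_{\ell^1}\le(1+\tilde\varrho)\,|\mathcal S^c|\,\kappa_*^{\varrho^-}\lambda^{\varrho}\alpha^{1-\varrho}\qquad\text{for }0<\alpha<\lambda.\tag{III.1}$$

Our designs are built from $h$ partitions of $[d]$, each into $B$ *cells*. Cells of different partitions count as distinct, so every index lies in exactly $h$ cells. We call $\mathcal S$ *matchable* if there are distinct cells $Q_i$, $i\in\mathcal S$, with $i\in Q_i$. The next lemma is proved in Section III-C.

**Lemma III.2.** *Let $h\ge2$ and $1\le B\le d$. The partitions can be chosen so that all cells have at most $2d/B$ elements and the following holds for every $s\le B$.*

*(i) If $h=2$ and $s\le B/60$, then all but a fraction $2(30s/B)^3$ of the sets of size $s$ are matchable.*

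*(ii) If $30\,(d/s)(s/B)^{h-1}\le1$, then every set of size $s$ is matchable.*

### B. Proof of the main theorems

We begin with the construction. Write $p:=\log(d/N)\ge1$.

**Lemma III.3.** *Let $h$ be an integer with $2\le h\le13p$ and $8000h^3p\le N$. There are an integer $B$ with $N/(8000h^3p)\le B\le N/h$ and a centered $A\in\mathbb R^{N\times d}$ with the following property. If $\mathcal S$ is matchable for the partitions of Lemma III.2 and*

$$\gamma:=\frac{4|\mathcal S|}{hB}<\frac13,$$

*then $A$ recovers $\mathcal S$ with defect $3\gamma$.*

*Proof. Step 1: the design.* Put $m:=\lceil2000h^2p\rceil\le 4000h^2p$ and $B:=\lfloor N/(hm)\rfloor$. Since $hm\le N$, we have $B\ge N/(2hm)\ge N/(8000h^3p)$. The largest cell size $q$ satisfies

$$q\le 2d/B\le16000\cdot13^3\,p^4e^p,\qquad\text{and so}\qquad\log q\le23p .$$

Let $\mu:=1/(4h+1)$. Then $4\mu^{-2}\log q\le81\cdot23\,h^2p\le m-1$.

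For each cell $Q$, choose unit vectors $z^Q_j\in\mathbb R^{m-1}$, $j\in Q$, whose pairwise inner products lie in $[-\mu,\mu]$. Such vectors exist. Indeed, for normalized random sign vectors, Hoeffding's inequality shows that a given pair fails with probability at most $2e^{-(m-1)\mu^2/2}\le2q^{-2}$, and there are fewer than $q^2/2$ pairs.

Associate with $Q$ the following $m$ vectors in $\mathbb R^d$: the indicator of $Q$, and the $m-1$ coordinate functions of $j\mapsto z_j^Q$, extended by zero outside $Q$. This gives $hBm\le N$ vectors in total. Let $W$ be their span. For $g\in\mathbb R^d$, write $\bar g:=\frac1d\sum_jg_j$. The rows of $A$ are the vectors $g-\bar g\mathbb 1$, where $g$ runs through our list, padded with zero rows. Then $A$ is centered, and

$$\langle g,n\rangle=\bar g\sum_{j=1}^dn_j\qquad\text{for all }g\in W,\ n\in\ker(A).\tag{III.2}$$

*Step 2: interpolation on $\mathcal S$.* Let $(Q_i)_{i\in\mathcal S}$ be a matching. Define $g^i\in W$ by

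$$g^i_j:=\frac{\langle z_i^{Q_i},z_j^{Q_i}\rangle-\mu}{1-\mu}\quad\text{for }j\in Q_i,\qquad g^i_j:=0\quad\text{otherwise}.$$

Then $g_i^i=1$, and $-\frac1{2h}\le g^i_j\le0$ for $j\ne i$. The cells $Q_i$ are distinct and each index lies in $h$ cells. Hence

$$\sum_{i\in\mathcal S\setminus\{j\}}|g_j^i|\le\frac12\quad\text{for all }j\in[d],\qquad\|g^i\|_{\ell^1}\le1+\frac q{2h}\le\frac{2d}{hB}.\tag{III.3}$$

The matrix $(g^i_j)_{j,i\in\mathcal S}$ therefore equals $I-P$, where $P$ has non-negative entries and row sums at most $1/2$. Its inverse $\sum_{l\ge0}P^l$ has non-negative entries and row sums at most $2$.

Given $v\in[-1,1]^{\mathcal S}$, put $a:=(I-P)^{-1}v$ and $g:=\sum_ia_ig^i$. Then $|a_i|\le2$, and (III.3) gives

$$g_{\mathcal S}=v,\qquad\|g_{\mathcal S^c}\|_{\ell^\infty}\le1,\qquad|\bar g|\le\gamma .$$

Moreover, if $v\ge0$, then $a\ge0$ and hence $g_{\mathcal S^c}\le0$.

*Step 3: the null-space constants.* Let $n\in\ker(A)$. Taking $v=\operatorname{sign}(n_{\mathcal S})$ in (III.2), we get $\|n_{\mathcal S}\|_{\ell^1}\le\|n_{\mathcal S^c}\|_{\ell^1}+\gamma\|n\|_{\ell^1}$. As $\gamma<1/3$, this yields

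$$\|n_{\mathcal S}\|_{\ell^1}\le2\|n_{\mathcal S^c}\|_{\ell^1}.\tag{III.4}$$

Now suppose that also $n_{\mathcal S^c}\ge0$, and let $v$ be the indicator of $\{i\in\mathcal S:n_i<0\}$. Then $\langle g_{\mathcal S^c},n_{\mathcal S^c}\rangle\le0$, so

$$\sum_{i\in\mathcal S:n_i<0}|n_i|=\langle g_{\mathcal S^c},n_{\mathcal S^c}\rangle-\bar g\sum_jn_j\le\gamma\|n\|_{\ell^1}\le3\gamma\|n_{\mathcal S^c}\|_{\ell^1}.$$

Thus $\tilde\varrho\le2$ and $\varrho\le\varrho^-\le3\gamma<1$.

Let $x^*\ge0$ have support $\mathcal S$, and let $x\ne x^*$ be a non-negative solution of $Ax=Ax^*=:y$. For $n=x-x^*$ we have $n_{\mathcal S^c}\ge0$, and $n_{\mathcal S^c}\neq0$ by (III.4). Hence

$$\|x\|_{\ell^1}-\|x^*\|_{\ell^1}=\sum_jn_j\ge(1-3\gamma)\|n_{\mathcal S^c}\|_{\ell^1}>0 .$$

So $x^*$ is the unique minimizer, which also forces $y\ne0$. A second solution is $x^*+\mathbb 1$. Therefore (III.1) applies. It gives (II.2) with $\tau=3\gamma$, because $\kappa_*^{\varrho^-}(\lambda/\alpha)^\varrho\le(\kappa_*\lambda/\alpha)^{3\gamma}$. □

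*Proof of Theorem II.2(a).* We may assume that $Cp<N$, since otherwise no $s$ qualifies. Apply Lemma III.3 with $h=2$. Then $s/B\le64000\,\delta$. If $C$ is large and $C\delta<1$, it follows that $s\le B/60$, that $3\gamma=6s/B\le C\delta$, and that $2(30s/B)^3\le(C\delta)^3$. Lemma III.2(i) completes the proof. □

*Proof of Theorem II.3.* Since $\delta\le1/e$, the hypotheses remain true when $k$ is replaced by $\min(k,\lceil p\rceil)$. So assume $k\le\lceil p\rceil$, and put $h:=4k+5\le\min(9k,13p)$. For large $C$, Lemma III.3 applies and gives

$$s/B\le8000\,(9k)^3\delta\le\sqrt\delta,\qquad3\gamma\le96000\,h^2\delta\le Ck^2\delta<1 .$$

Furthermore, $d/s=(d/N)\,p/\delta\le(d/N)^2/\delta\le\delta^{-2k-1}$. Consequently $30\,(d/s)(s/B)^{h-1}\le30\delta\le1$. By Lemma III.2(ii), every support of size $s$ is matchable. □

We turn to the lower bound. Call $\mathcal S$ *$\tau$-exposed* if there is $f\in V$ with

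$$1\le f_i\le2\quad(i\in\mathcal S),\qquad f_j\le\tau\quad(j\notin\mathcal S).$$

No lower bound is imposed on $f$ outside $\mathcal S$. We therefore measure vectors in $V$ by a log-partition function, which can only decrease when entries become more negative.

**Lemma III.4.** *Let $V\perp\mathbb 1$ with $\dim V\le N$, and let $1500\,s/d\le\tau\le1/4$. A uniformly random set $\mathcal S$ of size $s$ is $\tau$-exposed with probability at most*

$$\frac{128\,\tau N}{s\log(2\tau d/s)}.$$

*Proof.* We may assume $V\ne\{0\}$. Put

$$M:=\frac s{2\tau},\qquad\beta:=M-s\ge\frac s{4\tau},\qquad H:=\frac12\log\frac dM .$$

Since $d/M\ge3000>e^8$, we have $H\ge4$.

*Step 1: a probability measure on $V$.* For $\theta\in V$, let

$$\Lambda(\theta):=\log\Big(\frac1d\sum_{j=1}^de^{\theta_j}\Big),\qquad w_j(\theta):=e^{\theta_j-\Lambda(\theta)}.$$

As $\sum_j\theta_j=0$, we have

$$\frac1d\sum_jw_j=1,\qquad\frac1d\sum_j\log w_j=-\Lambda .\tag{III.5}$$

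Also, $\Lambda(\theta)\ge\max_j\theta_j-\log d\ge\|\theta\|_{\ell^1}/(2d)-\log d$. Hence $Z:=\int_Ve^{-\beta\Lambda(\theta)}\,d\theta$ is finite. Let $\mathbb E_\theta$ denote expectation for the density $e^{-\beta\Lambda}/Z$ on $V$. This density has exponential tails, so all expectations below are finite.

We need the following standard bound for log-concave densities, compare [16]. For $0<a<1$, convexity and $\Lambda(0)=0$ give $\Lambda(a\theta)\le a\Lambda(\theta)$. By a change of variables and Jensen's inequality,

$$a^{-\dim V}=\frac1Z\int_Ve^{-\beta\Lambda(a\theta)}\,d\theta\ge\mathbb E_\theta e^{\beta(1-a)\Lambda}\ge e^{\beta(1-a)\mathbb E_\theta\Lambda}.$$

Taking logarithms and letting $a\uparrow1$, we obtain

$$\mathbb E_\theta\Lambda\le N/\beta\le4\tau N/s .\tag{III.6}$$

*Step 2: a statistic with small mean.* Let $\psi(x):=x-1-\log x\ge0$, and define

$$\Phi(\mathcal S):=\mathbb E_\theta\prod_{i\in\mathcal S}w_i,\qquad Y(\mathcal S):=\psi(\Phi(\mathcal S))+\sum_{i\in\mathcal S}\mathbb E_\theta\psi(w_i)\ \ge0 .$$

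Maclaurin's inequality and (III.5) give $\mathbb E_{\mathcal S}\prod_{i\in\mathcal S}w_i\le1$ for every $\theta$. Hence $\mathbb E_{\mathcal S}\Phi\le1$. Jensen's inequality and (III.5) give $\mathbb E_{\mathcal S}\log\Phi\ge-s\,\mathbb E_\theta\Lambda$. Together, these show that $\mathbb E_{\mathcal S}\psi(\Phi)\le s\,\mathbb E_\theta\Lambda$. By (III.5), the second term of $Y$ has mean exactly $s\,\mathbb E_\theta\Lambda$. So (III.6) yields

$$\mathbb E_{\mathcal S}Y\le8\tau N.\tag{III.7}$$

*Step 3: the statistic is large on exposed sets.* Let $f$ witness that $\mathcal S$ is $\tau$-exposed. Put $\Delta(\theta):=\Lambda(\theta+Hf)-\Lambda(\theta)$. Using $e^{2H}=d/M$ and $\tau H\ge0$, we find

$$\Delta=\log\Big(\frac1d\sum_jw_je^{Hf_j}\Big)\le\log\Big(e^{\tau H}+\frac1M\sum_{i\in\mathcal S}w_i\Big)\le\tau H+\frac1M\sum_{i\in\mathcal S}w_i .\tag{III.8}$$

Since $Hf\in V$, we may substitute $\theta+Hf$ for $\theta$ in the integral that defines $\Phi$:

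$$\begin{aligned}\Phi(\mathcal S)&=\frac1Z\int_V\exp\Big(\sum_{i\in\mathcal S}\theta_i-M\Lambda(\theta)\Big)\,d\theta\\&=\mathbb E_\theta\exp\Big(\sum_{i\in\mathcal S}\log w_i+H\sum_{i\in\mathcal S}f_i-M\Delta\Big).\end{aligned}$$

We now apply Jensen's inequality, (III.8), $f_i\ge1$ on $\mathcal S$, and $M\tau=s/2$. This gives

$$\log\Phi(\mathcal S)\ge\frac{sH}2+\sum_{i\in\mathcal S}\mathbb E_\theta(\log w_i-w_i)=\frac{sH}2-s-\sum_{i\in\mathcal S}\mathbb E_\theta\psi(w_i).$$

For all $x>0$ we have $\psi(x)\ge\log x-\frac12$. This is clear for $x\le1$, and for $x\ge1$ it follows from $\psi(x)\ge\frac12\log^2x$. Therefore, as $H\ge4$,

$$Y(\mathcal S)\ge\frac{sH}2-s-\frac12\ge\frac{sH}8 .$$

By (III.7) and Markov's inequality, this has probability at most $64\tau N/(sH)$, which is the stated bound. □

*Proof of Theorem II.2(b).* Let $D:=\varepsilon d/N\ge4\cdot10^4$. Then $\tau\le\delta/256\le1/4$ and $\tau d/s=D\log(D)/256\ge1500$. Also $2\tau d/s\ge\sqrt D$. By Lemma III.4, the fraction of $\tau$-exposed supports is at most

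$$\frac{128\,\varepsilon\log(D)/256}{\log(D)/2}=\varepsilon .$$

Fix a support $\mathcal S$ that is not $\tau$-exposed. Lemma III.1 gives $\varrho(A,\mathcal S)>\tau$.

For any $y$, the flow satisfies $\dot x_t=-8\,x_t\odot A^\top(Ax_t-y)$. Hence $\theta:=\log(x_t/\alpha)$, taken entrywise, lies in $V$ at all times. Put $T:=\log\frac\lambda{2\alpha}\ge\log(3\kappa_*)>0$. Suppose that for some $t$,

$$\|x_t-x^*\|_{\ell^\infty}<\alpha e^{\tau T}\le\lambda/2 .$$

On $\mathcal S$, the entries of $x_t$ then lie between $\lambda/2$ and $3\kappa_*\lambda/2$. Thus $T\le\theta_i\le T+\log(3\kappa_*)\le2T$ for $i\in\mathcal S$. Outside $\mathcal S$ we have $\theta_j\le\tau T$. So $\theta/T$ shows that $\mathcal S$ is $\tau$-exposed, a contradiction. This proves (II.3). □

### C. Proof of the matching property

*Proof of Lemma III.2.* Fix a partition into $B$ cells of sizes $\lfloor d/B\rfloor$ or $\lceil d/B\rceil$, and apply $h$ independent uniform permutations to it. Call a set $R\subset[d]$ *crowded* if it meets fewer than $|R|$ cells. A crowded set has at least three elements. By Hall's theorem, a set is matchable if it has no crowded subset.

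Let $3\le r\le B$ and $|R|=r$. If $R$ is crowded, then all cells that it meets belong to some family of $r-1$ cells. There are at most $(ehB/r)^r$ such families. Consider one with $b_l$ cells in the $l$-th partition. It contains all cells meeting $R$ with probability at most

$$\prod_{l=1}^h\Big(\frac{2b_l}B\Big)^r\le\Big(\frac{2r}{hB}\Big)^{hr},$$

by the inequality of arithmetic and geometric means. Since $h\ge2$, the fraction $X_r$ of crowded sets of size $r$ satisfies $\mathbb EX_r\le[2e(r/B)^{h-1}]^r$.

It follows that $\sum_{r=3}^BX_r\,[4e(r/B)^{h-1}]^{-r}$ has mean less than one. We may thus fix partitions for which

$$X_r\le\big[4e\,(r/B)^{h-1}\big]^r\qquad\text{for all }3\le r\le B .$$

(i) For $h=2$, the fraction of sets of size $s$ with a crowded subset is at most

$$\sum_{r=3}^s\binom srX_r\le\sum_{r\ge3}\Big(\frac{4e^2s}B\Big)^r\le2\Big(\frac{30s}B\Big)^3.$$

(ii) The number of crowded sets of size $r\le s$ is at most $[4e^2(d/r)(r/B)^{h-1}]^r$. The bracket is non-decreasing in $r$ and is less than one at $r=s$. So there are no such sets. □

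### D. Proof of the comparison bounds

*Proof of Proposition II.4.* (a) Let $G$ be the Gaussian matrix. Choose $N$ disjoint blocks in $\mathcal S^c$, each of size $q=\lfloor(d-s)/N\rfloor$. Let $\mathcal U$ consist of the unit vectors $\mathbb 1_R/\sqrt N$, where $R$ consists of one index from each block. Gordon's min–max inequality [17] states that, for standard Gaussian vectors $g\in\mathbb R^d$ and $g'\in\mathbb R^N$,

$$\mathbb E\min_{\|\zeta\|_{\ell^2}=1}\max_{v\in\mathcal U}\langle\zeta,Gv\rangle\ge\mathbb E\max_{v\in\mathcal U}\langle g,v\rangle-\mathbb E\|g'\|_{\ell^2}.$$

The right-hand side is at least $\sqrt N(c\sqrt{\log q}-1)$. By Gaussian concentration, each of the following three statements fails with probability at most $e^{-N/2}$:

$$\max_{j\notin\mathcal S}(G^\top\zeta)_j\ge(c\sqrt{\log q}-2)\|\zeta\|_{\ell^2}\ \text{ for all }\zeta,\qquad\|G_{\mathcal S}\|_{\mathrm{op}}\le3\sqrt N,\qquad\|G\mathbb 1/d\|_{\ell^2}\le1 .$$

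Assume all three. For either choice of $A$, we get $\|A_{\mathcal S}\|_{\mathrm{op}}\le4\sqrt N$. For large $d/N$ and a smaller $c$, we also get $\max_{j\notin\mathcal S}(A^\top\zeta)_j\ge c\sqrt p\,\|\zeta\|_{\ell^2}$ for all $\zeta$. In particular, $0$ lies in the convex hull of the columns outside $\mathcal S$, so Lemma III.1 applies. Finally, $(A^\top\zeta)_{\mathcal S}=\mathbb 1$ forces $\|\zeta\|_{\ell^2}\ge\frac14\sqrt{s/N}$, and the claim follows.

(b) Put $d_0=d/2$. Elements of $V$ have the form $(f,-f)$ with $f$ in the row space of $A_0$. If $\mathcal S$ contains a pair $\{j,j+d_0\}$, then $\varrho=\infty$ by Lemma III.1. The remaining supports correspond bijectively to the vectors $\sigma\in\{0,\pm1\}^{d_0}$ with $s$ non-zero entries.

Let $\Pi$ be the orthogonal projection onto the row space of $A_0$. For uniform $\sigma$ we have $\mathbb E\|\Pi\sigma\|_{\ell^2}^2\le sN/d_0$. So $\|\Pi\sigma\|_{\ell^2}^2\le sN/(\varepsilon d_0)$ outside a fraction $\varepsilon$. For such $\sigma$ with $\varrho<\infty$, the minimizer in Lemma III.1 has $f=\sigma$ on the support of $\sigma$, and $|f_j|\le\varrho$ elsewhere. Therefore

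$$s^2=\langle f,\Pi\sigma\rangle^2\le(s+\varrho^2d_0)\,\frac{sN}{\varepsilon d_0}.$$

This gives $\varrho^2\ge\varepsilon s/N-s/d_0\ge\varepsilon s/(2N)$. □
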